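# Budget-Aware Benders Cuts for Robust Critical Node Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust critical node selection problem (RCNP) asks for at most $K$ nodes of an undirected $n$-node graph whose deletion maximizes the worst case weight of the disconnected pairs. For non-negative uncertainty sets given by a linear optimization oracle, Naoum-Sawaya and Buchheim obtain a Benders cut in $O(n^3)$ time with one oracle call. We give a cut for the same master problem that needs $O(K^2n^3)$ time and one oracle call. At the point being separated, it is at least as tight as their cut and as the path relaxation.

We compare root bounds with the convex hull bound, which equals the optimum for nominal and interval weights. The earlier cuts have a gap of $\Omega(n/K^2)$, already on planar graphs with unit weights. The new cuts have a gap of $O(K^4)$ on planar graphs, independently of $n$, and of $O(K^4n^{1-1/K})$ on all graphs. For fixed $K$, the last bound is optimal among all cuts that bound each node pair separately.

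**Keywords** Robust Optimization, Critical Nodes, Benders Decomposition, Integrality Gap.

## 1 Introduction

In the critical node selection problem (CNP), at most $K$ nodes are deleted from an undirected graph so as to disconnect node pairs of the largest total weight. The problem is used to assess the vulnerability of networks and to plan immunization. In the robust version (RCNP), the weights are chosen adversarially from an uncertainty set.

Di Summa et al. (2012) formulated the CNP with path inequalities and studied valid inequalities and a quadratic reformulation. Veremyev et al. (2014) gave compact formulations, and Salemi and Buchanan (2022) treated the distance-based variant. Knop et al. (2026) studied structural parameterizations.

For the RCNP, Naoum-Sawaya and Buchheim (2016) showed that a single vector of shortest path distances solves the Benders subproblem for every non-negative uncertainty set. One oracle call then yields an optimality cut in closed form (Theorems 3 and 5 of their preprint). This is the result that we strengthen.

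Their cuts, like the path inequalities, remain valid when the budget is dropped. As we show, this forces a gap that is linear in $n$ for fixed $K$. The budget does give information: a pair joined by $K+1$ internally disjoint paths can only be disconnected by deleting one of its two nodes. More generally, given any $K+1$ paths between a pair, every feasible set that disconnects it contains a node lying on two of the paths. Our cuts are built from such shared nodes.

Finding paths that share little is the minimum shared edges problem, for which Omran et al. (2013) and Assadi et al. (2014) gave approximation ratios linear in the number of paths. The subroutine in Section 3.1 is a node version of the primal-dual augmentation technique known for that problem. What is new is its use for Benders cuts and, above all, the analysis of the resulting bound, which has to treat all pairs at once. To our knowledge, no sublinear gap was known for cuts of this kind.

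**Contribution of this paper.** We present

(a) a closed-form Benders cut that needs one oracle call and, for fixed $K$, cubic time;

(b) bounds on its gap relative to the convex hull bound, for every compact non-negative uncertainty set: $O(K^4)$ on planar graphs, $O(K^5\log n)$ on graphs excluding a fixed topological minor, and $O(K^4n^{1-1/K})$ in general;

(c) lower bounds showing that inequalities valid without the budget leave a gap of $\Omega(n/K^2)$, and that no cuts bounding each pair separately can improve the exponent $1-1/K$.

**Outline of this paper.** Section 2 fixes the model. Section 3 derives the cut and states the main results. Section 4 proves the upper and lower bounds on the gap, and Section 5 concludes.

## 2 Problem Formulation

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes, let $1\le K\le n$, and let $\mathcal S=\{S\subseteq V:|S|\le K\}$. A set $S$ *separates* the pair $\{i,j\}$ if it meets every path from $i$ to $j$, end nodes included. We put $d_{ij}(S)=1$ in this case and $d_{ij}(S)=0$ otherwise. A pair is *linked* if it lies in one component of $G$. We write $\chi_S$ for the incidence vector of $S$, and $x(S)=\sum_{v\in S}x_v$.

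The uncertainty set $\mathcal U$ is a non-empty compact set of non-negative weight vectors on the node pairs, accessed through a linear optimization oracle. The function $g(y)=\min_{w\in\mathcal U}w^\top y$ is monotone and positively homogeneous. The problem is

$$\text{[RCNP]:}\qquad z^*=\max_{S\in\mathcal S}\ g(d(S)).$$

The best bound that a convex relaxation of the points $(\chi_S,d(S))$ can give is the *convex hull bound*

$$z_{\rm conv}=\max\{g(y):\ y\in\operatorname{conv}\{d(S):S\in\mathcal S\}\}.$$

We measure gaps against $z_{\rm conv}$. For nominal weights and for interval uncertainty, one scenario is always worst, so $z_{\rm conv}=z^*$. For general $\mathcal U$ the two values can be far apart. For two disjoint edges, $K=1$, and the two scenarios that put weight one on a single edge, we have $z^*=0$ and $z_{\rm conv}=1/2$.

This does not happen for the uncertainty sets tested by Naoum-Sawaya and Buchheim (2016). Let $z_1\ge n-1$ be the optimum for unit weights. Their scenario and ellipsoidal sets lie in the unit ball around the all-ones vector, so $z_1-\sqrt{z_1}\le z^*\le z_{\rm conv}\le z_1+\sqrt{z_1}$. Their Gamma sets give $z_1-n/2\le z^*\le z_{\rm conv}\le z_1$. Hence $z_{\rm conv}\le3z^*$ in all these cases when $n\ge5$.

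## 3 Benders Decomposition

Let $X=\{x\in[0,1]^V:x(V)\le K\}$. An inequality $\theta\le\ell(x)$ with affine $\ell$ is a *valid cut* if $\ell(\chi_S)\ge g(d(S))$ for all $S\in\mathcal S$. The master problem is

$$\text{[BMP]:}\qquad\max\{\theta:\ x\in X\cap\{0,1\}^V,\ \ \theta\le\ell(x)\text{ for all generated cuts}\}.$$

Fix $\bar x\in X$, possibly fractional. With $P$ ranging over the paths from $i$ to $j$ in $G$, define

$$y^{\rm NB}_{ij}=\min\Big\{1,\ \min_P\sum_{uv\in E(P)}(\bar x_u+\bar x_v)\Big\},\qquad y^{\rm path}_{ij}=\min\Big\{1,\ \min_P\bar x(V(P))\Big\}.$$

The cut of Naoum-Sawaya and Buchheim has value $g(y^{\rm NB})$ at $\bar x$. The relaxation by the path inequalities $y_{ij}\le x(V(P))$ has value $g(y^{\rm path})$ at $\bar x$. Clearly $y^{\rm path}\le y^{\rm NB}$.

Call $D\subseteq V$ a *blocker* of a linked pair $\{i,j\}$ if it meets every $S\in\mathcal S$ that separates the pair. Then $y_{ij}\le x(D)$ holds at all feasible points. Every path from $i$ to $j$ is a blocker, but a blocker need not contain a path.

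### 3.1 Solving the Subproblem

We first thin out the graph. Nagamochi and Ibaraki (1992) compute in linear time a spanning subgraph $H$ with at most $(K+1)n$ edges that preserves, up to the value $K+1$, the number of internally disjoint paths between any two nodes. The ends of an omitted edge are therefore joined by $K+1$ such paths in $H$. So $G-S$ and $H-S$ have the same components for all $S\in\mathcal S$. From now on, $N(A)$ is the set of nodes outside $A$ with a neighbor in $A$ in the graph $H$.

**Lemma 1** *For a linked pair $\{i,j\}$, one can compute in $O(K^2n)$ time a blocker $D_{ij}$ and a number $c=c_{ij}\ge0$ with $\bar x(D_{ij})\le Kc$ such that the following hold.*

1. *There are sets $T_t\in\mathcal S$, for $0\le t<c$, that separate $\{i,j\}$. For each node $v$, the set $\{t:v\in T_t\}$ is an interval of length at most $\bar x_v$.*
2. *There is a potential $p=p_{ij}:V\to[0,c]$ with $p(i)\le\bar x_i$, $p(j)=c$, and $p(v)\le p(u)+\bar x_v$ whenever $u$ and $v$ are adjacent in $H$. Its level sets $L_t=\{v:p(v)\le t\}$ satisfy $|N(L_t)|\le K$ for $0\le t<c$.*

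**Proof** We maintain a set $D$, initially empty, and a network. Each node $v$ is replaced by an arc $(v^-,v^+)$, of capacity one if $v\notin D$ and of infinite capacity if $v\in D$. Each edge $uv$ of $H$ gives arcs $(u^+,v^-)$ and $(v^+,u^-)$ of infinite capacity. We start with one unit of flow along a path from $i^-$ to $j^+$.

Phase $k=1,\dots,K$ begins with an integral flow of value $k$. Give all residual arcs length zero. For every saturated arc $(v^-,v^+)$, add a *toll arc* $(v^-,v^+)$ of length $\bar x_v$. Find a shortest path from $i^-$ to $j^+$, and let $c_k$ be its length. Add to $D$ the nodes whose toll arcs it uses, and send one more unit along it.

Let $D_{ij}$ be the final set $D$. The final flow has value $K+1$. A separating set $S$ disjoint from $D_{ij}$ gives a cut of capacity $|S|$, so $|S|>K$. Thus $D_{ij}$ is a blocker. Moreover, $\bar x(D_{ij})=\sum_kc_k\le Kc$ for $c=\max_kc_k$.

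In phase $k$, consider a set $R$ that contains $i^-$ but not $j^+$ and that no residual arc leaves. Network arcs entering $R$ carry no flow, and those leaving $R$ are saturated unit arcs. Hence

$$\text{exactly }k\text{ network arcs leave }R,\text{ and all are of the form }(v^-,v^+).\tag{1}$$

Run Dijkstra's algorithm so that residual arcs are always explored first. By (1), whenever a toll arc has to be chosen, there are only $k$ candidates. A phase thus takes $O(|E(H)|+Kn)=O(Kn)$ time.

Finally, let $\delta$ be the distance from $i^-$ in a phase with $c_k=c$. Then $\delta(v^+)\le\delta(v^-)+\bar x_v$ for all $v$, and $\delta(v^-)\le\delta(u^+)$ for adjacent $u,v$. Put

$$T_t=\{v:\delta(v^-)\le t<\delta(v^+)\},\qquad p(v)=\min\{c,\delta(v^+)\}.$$

Applying (1) to the set of network nodes at distance at most $t<c$ shows that $T_t$ separates the pair and has $k\le K$ elements. The two inequalities for $\delta$ give the bound on the intervals, the inequalities for $p$, and $N(L_t)\subseteq T_t$. □

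For a linked pair, let $B_{ij}$ be whichever has the smaller $\bar x$-weight: the set $D_{ij}$, or the node set of a path from $i$ to $j$ in $G$ of minimum $\bar x$-weight. Define

$$\bar y_{ij}=\min\{1,\bar x(B_{ij})\},$$

and let $\bar y_{ij}=1$ for the pairs that are not linked. For linked pairs, Lemma 1 gives

$$\bar y_{ij}\le K\min\{1,c_{ij}\}.\tag{2}$$

**Corollary 1** *If $y_{ij}\le\beta_0+\beta^\top x$ holds at all points $(\chi_S,d(S))$ with $S\in\mathcal S$, and $\beta\ge0$, then $\bar y_{ij}\le K(\beta_0+\beta^\top\bar x)$.*

**Proof** The empty set shows that $\beta_0\ge0$, and that $\beta_0\ge1$ if the pair is not linked. For a linked pair, integrate $1\le\beta_0+\beta(T_t)$ over $0\le t<\min\{1,c_{ij}\}$. This gives $\min\{1,c_{ij}\}\le\beta_0+\beta^\top\bar x$, and (2) applies. □

### 3.2 The Optimality Cut

**Theorem 1** *Let $\bar x\in X$, and let $\bar w$ minimize $w^\top\bar y$ over $\mathcal U$. Then*

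$$\theta\ \le\ \ell(x):=\sum_{\bar y_{ij}=1}\bar w_{ij}\ +\ \sum_{\bar y_{ij}<1}\bar w_{ij}\,x(B_{ij})\tag{3}$$

*is a valid cut. It can be computed with $O(K^2n^3)$ arithmetic operations and one oracle call, and*

$$\ell(\bar x)=g(\bar y)\le g(y^{\rm path})\le g(y^{\rm NB}).$$

*If $\bar x=\chi_S$, then $\ell(\bar x)=g(d(S))$.*

**Proof** Let $S\in\mathcal S$. Each $B_{ij}$ is a blocker, so $d_{ij}(S)\le\min\{1,|S\cap B_{ij}|\}$. Since $\bar w\ge0$, we get $\ell(\chi_S)\ge\bar w^\top d(S)\ge g(d(S))$.

By construction, $\ell(\bar x)=\bar w^\top\bar y=g(\bar y)$ and $\bar y\le y^{\rm path}\le y^{\rm NB}$. If $\bar x=\chi_S$, then $y^{\rm path}=d(S)$, so validity forces equality.

All minimum weight paths are found in $O(n^3)$ time, all sets $D_{ij}$ in $O(K^2n^3)$ time, and the coefficients of (3) in $O(n^3)$ time. □

The cuts are exact at binary points, so Benders' algorithm with (3) solves [RCNP] in finitely many iterations. Our main result concerns their strength at fractional points.

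**Theorem 2** *For every $\bar x\in X$ and every compact non-negative $\mathcal U$, the cut (3) satisfies $\ell(\bar x)\le\alpha\,z_{\rm conv}$, where*

- *(a) $\alpha=1$ if $K=1$;*
- *(b) $\alpha=O(K^4n^{1-1/K})$ for every graph $G$;*
- *(c) $\alpha=O(K^5\log n)$ if $G$ contains no subdivision of the complete graph on $h$ nodes;*
- *(d) $\alpha=O(K^4)$ if $G$ is planar.*

*The constants in (b) and (d) are absolute, and the one in (c) depends only on $h$.*

### 3.3 Complete Algorithm to Compute the Benders Cut

After $H$ has been built once, a master solution $(\bar x,\bar\theta)$ is processed as follows.

1. For each linked pair, compute a minimum weight path and the blocker $D_{ij}$. Keep the lighter of the two and form $\bar y$.
2. Call the oracle with objective $\bar y$ to obtain $\bar w$.
3. Add (3) if it is violated.

If the violation is at most $\varepsilon$, then $\bar\theta\le\alpha z_{\rm conv}+\varepsilon$. Theorem 2 thus bounds the value at which cut generation stops in the root node.

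## 4 Strength of the Cuts

The sets $T_t$ of Lemma 1 differ from pair to pair. We have to replace them by one distribution that serves all pairs. A *cover of mass $M$* is a function $\mu:\mathcal S\to\mathbb R_{\ge0}$ with $\sum_S\mu(S)\le M$ and

$$\sum_{S\in\mathcal S}\mu(S)\,d_{ij}(S)\ge\min\{1,c_{ij}\}\qquad\text{for all linked pairs }\{i,j\}.$$

**Lemma 2** *If there is a cover of mass $M\ge1$, then $\ell(\bar x)\le KM\,z_{\rm conv}$.*

**Proof** Increase $\mu(\emptyset)$ until the total is $M$, and let $\hat y=\frac1M\sum_S\mu(S)d(S)$. Then $\bar y\le KM\hat y$. For linked pairs this follows from (2), and for the others $\hat y_{ij}=1$. Hence $g(\bar y)\le KM\,g(\hat y)\le KM\,z_{\rm conv}$. □

**Proof of Theorem 2(a)** For $K=1$, each $T_t$ is a single node that separates the pair. So $c_{ij}\le\sum_v\bar x_v\,d_{ij}(\{v\})$, and $\mu(\{v\})=\bar x_v$ defines a cover of mass one. □

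In Sections 4.1 and 4.2 we assume $K\ge2$.

### 4.1 General Graphs

We first find a small set of nodes whose removal makes all potentials nearly constant on each component.

**Lemma 3** *For $\rho>0$ there is a set $Z$ with $|Z|\le K^2/\rho$ that contains all nodes with $\bar x_v>\rho$, such that each potential $p_{ij}$ varies by less than $4\rho$ on each component of $H-Z$.*

**Proof** Start with $Z=Z_0=\{v:\bar x_v>\rho\}$. Along an edge of $H-Z$, every potential changes by at most $\rho$. Call a component of $H-Z$ *heavy* if its $\bar x$-weight is at least $\rho$.

Suppose that a component $C$ contains nodes $u,u'$ with $p(u')\ge p(u)+4\rho$ for some $p=p_{ij}$. Put $t=p(u)+2\rho$, which is less than $c_{ij}$, and take a path from $u$ to $u'$ in $C$.

- Let $P_1$ be its longest initial segment on which $p\le t$. The last node of $P_1$ has potential above $t-\rho=p(u)+\rho$. Summing the edge inequalities for $p$ gives $\bar x(P_1)\ge\rho$.
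- Let $P_2$ be its longest final segment on which $p>t+\rho$. The node preceding $P_2$ has potential at most $t+\rho$, so $\bar x(P_2)\ge p(u')-t-\rho\ge\rho$.

The set $T=N(L_t)\cap C$ has at most $K$ nodes, all with potential in $(t,t+\rho]$. So it avoids $P_1$ and $P_2$, and these lie in different components of $C-T$. Adding $T$ to $Z$ therefore increases the number of heavy components.

After $r$ such steps there are at least $r$ heavy components, all disjoint from $Z_0$. Thus $(|Z_0|+r)\rho\le\bar x(V)\le K$. The process stops, and $|Z|\le|Z_0|+Kr\le K^2/\rho$. □

Fix $\lambda\in(0,1]$ and apply Lemma 3 with $\rho=\lambda/10$, so that $|Z|\le10K^2/\lambda$. The *type* $R(C)$ of a component $C$ of $H-Z$ is $N(C)$ if $|N(C)|\le K$. Otherwise we call $C$ *large*, and its type consists of the first $K$ nodes of $N(C)$ in a fixed order of $V$. Let $\mathcal R_\lambda\subseteq\mathcal S$ consist of all types and all singletons in $Z$.

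A set with at most $z$ elements, where $z\ge K$, has at most $(ez/K)^K$ subsets of size at most $K$. Hence

$$|\mathcal R_\lambda|\le\min\{n,\ (10eK/\lambda)^K\}.\tag{4}$$

The next proof combines the random choice of terminals of Chuzhoy and Khanna (2012) with the partition counting behind the trees of Gomory and Hu (1961).

**Lemma 4** *There is $\mu_\lambda:\mathcal S\to\mathbb R_{\ge0}$ of total at most $12K^2|\mathcal R_\lambda|$ such that $\sum_S\mu_\lambda(S)d_{ij}(S)\ge1$ for every linked pair with $c_{ij}\ge\lambda$.*

**Proof** Call a linked pair with $c_{ij}\ge\lambda$ *open* if no member of $\mathcal R_\lambda$ separates it. For an open pair we have $i,j\notin Z$. Let $C_i$ and $C_j$ be their components in $H-Z$, and let $p=p_{ij}$. Since $p(i)\le\rho$ and $p(j)\ge10\rho$, we have $p<5\rho$ on $C_i$ and $p>6\rho$ on $C_j$.

Put $S_{ij}=N(L_{5\rho})\in\mathcal S$. Its nodes outside $Z$ have potential in $(5\rho,6\rho]$. So $S_{ij}$ avoids $C_i\cup C_j$ and separates the pair. In particular, $S_{ij}\notin\mathcal R_\lambda$. Both $C_i$ and $C_j$ are large, since otherwise one of their types would separate the pair.

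Mark each large component independently with probability $1/(K+1)$. An open pair is *active* if $C_i$ and $C_j$ are marked and no marked component meets $S_{ij}$. This happens with probability at least

$$\frac1{(K+1)^2}\Big(1-\frac1{K+1}\Big)^K\ge\frac1{e(K+1)^2}.$$

Let $\{i,j\}$ be active. Each marked component lies within one component of $H-S_{ij}$. The type of a marked component has $K$ elements and differs from $S_{ij}$, so it has a node outside $S_{ij}$. Marked components of equal type are all adjacent to this node, and thus lie in the same component of $H-S_{ij}$.

Consequently, $S_{ij}$ induces a partition of the types of the marked components. It separates an active pair $\{i',j'\}$ exactly when $R(C_{i'})$ and $R(C_{j'})$ are in different classes.

Go through the active pairs, and select $S_{ij}$ whenever no previously selected set separates $\{i,j\}$. Each selection strictly refines the common refinement of the earlier partitions. So at most $|\mathcal R_\lambda|$ sets are selected, and every active pair is separated by one of them. The function

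$$\mu_\lambda(S)=\mathbf 1[S\in\mathcal R_\lambda]+e(K+1)^2\Pr[S\text{ is selected}]$$

has the required properties. □

**Proof of Theorem 2(b) and (c)** Let $\lambda$ range over $1,\frac12,\frac14,\dots$, and put $\mu=\sum_\lambda\lambda\mu_\lambda$. The values $\lambda\le\min\{1,c_{ij}\}$ sum to at least $\min\{1,c_{ij}\}$. So $\mu$ is a cover of mass

$$M=12K^2\sum_\lambda\lambda\,|\mathcal R_\lambda|.$$

For (b), let $\lambda_0=10eKn^{-1/K}$. By (4) and $K\ge2$,

$$\sum_\lambda\lambda|\mathcal R_\lambda|\le n\sum_{\lambda\le\lambda_0}\lambda+n\lambda_0\sum_{\lambda>\lambda_0}(\lambda_0/\lambda)^{K-1}\le4n\lambda_0.$$

Hence $M=O(K^3n^{1-1/K})$, and Lemma 2 gives (b).

For (c), we use a theorem of Mader (1967): there is $b=b(h)$ such that every graph without a subdivision of the complete graph on $h$ nodes has a node of degree at most $b$.

Build a graph $J$ on $Z$, starting with no edges. For each component $C$ of $H-Z$ in turn, join two nodes of $N(C)$ that are not yet adjacent, if there are any. As $H$ contains a subdivision of $J$, Mader's theorem applies to all subgraphs of $J$. So $J$ has at most $b|Z|$ edges and at most $2^b|Z|+1$ cliques, counting the empty one.

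Every component either contributed an edge or has a clique of $J$ as its neighborhood. It follows that $|\mathcal R_\lambda|=O(K^2/\lambda)$. Using this for $\lambda\ge1/n$, and $|\mathcal R_\lambda|\le n$ for smaller $\lambda$, we get $M=O(K^4\log n)$. Lemma 2 gives (c). □

### 4.2 Planar Graphs

Summing over scales costs a logarithm. For planar graphs we avoid it by assigning a few separators to each node, independently of $\bar x$. The proof uses the classical link between separators and cycles in the radial graph (see Bouchitté et al., 2003), and node orders of the kind studied by van den Heuvel et al. (2017).

Given a linear order $\prec$ on the nodes of a graph, let $W_r(s)$ be the set of nodes $a\prec s$ that are joined to $s$ by a path of length at most $r$ whose inner nodes are all larger than $s$. Every planar graph has an order such that

$$|W_r(s)|\le9(2r+1)\qquad\text{for all }s\text{ and }r.\tag{5}$$

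Indeed, Pilipczuk and Siebertz (2021, Theorem 4) partition the nodes of any planar graph into shortest paths such that the quotient graph has treewidth at most 8. The parts can then be ordered so that each part reaches at most 8 earlier parts by paths through later parts. Order the nodes accordingly. Then $W_r(s)$ lies in the part of $s$ and in 8 further parts. Each of these is a shortest path, so it has at most $2r+1$ nodes within distance $r$ of $s$.

**Lemma 5** *If $H$ is planar, there are families $\mathcal F_v\subseteq\mathcal S$, for $v\in V$, each of size $O(K^2)$, with the following property. Whenever $S\in\mathcal S$ separates a linked pair, there is $v\in S$ such that a member of $\mathcal F_v$ separates this pair.*

**Proof** By treating components separately, we may assume that $H$ is connected and has an edge. Fix a drawing of $H$. The radial graph $Q$ is obtained by placing a new node in each face and joining it to every corner of that face, and then discarding the edges of $H$. It is a connected bipartite plane multigraph with $V$ as one side. It meets the drawing of $H$ only in $V$, and each of its faces contains exactly one edge of $H$.

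**The families.** Order the nodes of $Q$ as in (5). For distinct nodes $a,b$, fix a shortest path $\pi(a,b)$ in $Q$, the same for both directions. Let $\Delta(a,b,s)$ be the closed walk formed by $\pi(a,s)$, $\pi(s,b)$ and $\pi(b,a)$. Let $\mathcal T(s)$ consist of the sets $V\cap\Delta(a,b,s)$, for distinct $a,b\in W_{2K}(s)$, that have at most $K$ elements. Define

$$\mathcal F_v=\{\{v\}\}\ \cup\ \{\{u,v\}:u\in V\cap W_2(v)\}\ \cup\ \mathcal T(v)\ \cup\bigcup_{s\in W_1(v)}\mathcal T(s).$$

By (5), $|\mathcal F_v|=O(K^2)$.

Now let $S\in\mathcal S$ separate $\{i,j\}$. If $S$ contains $i$ or $j$, a singleton suffices, so assume that it contains neither. Draw a curve $\gamma$ from $i$ to $j$ that avoids all other nodes of $Q$ and meets its edges in finitely many proper crossings. Call a walk in $Q$ *odd* if it crosses $\gamma$ an odd number of times, counted with multiplicity. Then

$$\text{the nodes of }V\text{ on an odd closed walk separate }\{i,j\}.\tag{6}$$

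This is clear if the walk visits $i$ or $j$. Otherwise, by the Jordan curve theorem, the walk meets every curve from $i$ to $j$. It can meet a path of $H$ only in a node of $V$.

**An odd cycle.** Let $A$ be the component of $i$ in $H-S$. Color a face of $Q$ black if its edge of $H$ has an end in $A$, and white otherwise. All faces around a node of $A$ are black, and all faces around a node of $V\setminus(A\cup S)$ are white.

The edges of $Q$ with two different colors on their sides therefore form a subgraph whose nodes from $V$ lie in $S$. All its degrees are even. Since $\gamma$ starts in a black face and ends in a white one, it crosses this subgraph an odd number of times. Decomposing the subgraph into cycles gives an odd cycle $\Gamma$ with $V\cap\Gamma\subseteq S$. Its length is at most $2K$.

Suppose that some edge $ab$ of $\Gamma$ differs in parity from the parallel edge $\pi(a,b)$. These two edges form an odd closed walk with a single node $v\in V$. Then $v\in S$, and $\{v\}$ separates the pair by (6). We may thus assume that no such edge exists. In particular, $\Gamma$ has length at least four.

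**An odd triangle.** List the nodes of $\Gamma$ cyclically and join consecutive ones by the paths $\pi$. The resulting closed walk is odd. Remove the nodes from the list in decreasing order until two remain. The final walk traverses one path twice and is not odd.

Removing a node $s$ with current neighbors $a,b$ changes the parity by that of $\Delta(a,b,s)$. So at some step, $\Delta(a,b,s)$ is odd. The inner nodes of the arcs of $\Gamma$ from $s$ to $a$ and from $s$ to $b$ were removed earlier, which shows that $a,b\in W_{2K}(s)$.

The nodes $a,b,s$ divide $\Gamma$ into three arcs, so $\Delta(a,b,s)$ has length at most $2K$. Since $Q$ is bipartite, $T=V\cap\Delta(a,b,s)$ has at most $K$ elements. Hence $T\in\mathcal T(s)$, and $T$ separates the pair by (6).

It remains to find $v\in S$ with $T\in\mathcal F_v$. If $s\in V$, take $v=s$. Otherwise the two neighbors $u\prec u'$ of $s$ on $\Gamma$ belong to $S$, and there are two cases.

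**Case $s\prec u'$:** Here $s\in W_1(u')$, so $T\in\mathcal F_{u'}$.

**Case $u'\prec s$:** Neither $u$ nor $u'$ has been removed, so $\{a,b\}=\{u,u'\}$. The path $\pi(u,u')$ has length two, so $T=\{u,u'\}$. The path through $s$ shows that $u\in W_2(u')$, and again $T\in\mathcal F_{u'}$. □

**Proof of Theorem 2(d)** The subgraph $H$ is planar. Put $\mu(T)=\sum_{v:\,T\in\mathcal F_v}\bar x_v$. Its total is $O(K^2)\,\bar x(V)=O(K^3)$.

For a linked pair, let $Y$ be the set of nodes $v$ such that some member of $\mathcal F_v$ separates it. By Lemma 5, every set $T_t$ of Lemma 1 meets $Y$. Therefore

$$c_{ij}\le\int_0^{c_{ij}}|T_t\cap Y|\,dt\le\bar x(Y)\le\sum_T\mu(T)\,d_{ij}(T).$$

So $\mu$ is a cover, and Lemma 2 gives (d). □

### 4.3 Lower Bounds

In this section $\mathcal U$ contains only the all-ones vector, so that $z_{\rm conv}=z^*$. We first consider linear inequalities that hold at $(\chi_S,d(S))$ for all $S\subseteq V$, whatever their size. These include the triangle inequalities, the path inequalities and the cuts of Naoum-Sawaya and Buchheim, with $\theta$ read as $\sum y_{ij}$.

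**Theorem 3** *For every $K$ there are arbitrarily large planar graphs on which all these inequalities, together with $x\in X$, give a bound of at least $\dfrac{n}{18K(K+1)}\,z^*$.*

**Proof** Take the grid with $K+1$ rows and $2L+1$ columns, where $L\ge K$, and let $T$ be its middle column. The point $\frac K{K+1}(\chi_T,d(T))$ is a convex combination of the points for $T$ and $\emptyset$, and its first part lies in $X$. Its value is at least $\frac12L^2(K+1)^2\ge n^2/18$.

A set $S\in\mathcal S$ misses some row and all but at most $K$ columns. So all but at most $K(K+1)$ nodes stay in one component, and $z^*\le K(K+1)n$. □

The grid has maximum degree four. For $K\ge4$, the bound thus persists if one adds $y_{ij}\le x_i+x_j$ for all pairs joined by $K+1$ internally disjoint paths.

Next, call a cut *pairwise* if it has the form $\theta\le\sum w_{ij}\ell_{ij}(x)$ with $w\in\mathcal U$, where each $\ell_{ij}$ is affine and $\ell_{ij}(\chi_S)\ge d_{ij}(S)$ for all $S\in\mathcal S$. The cuts of Naoum-Sawaya and Buchheim and the cuts (3) are pairwise. The following example is the incidence graph familiar from densest subhypergraph problems.

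**Theorem 4** *For every $K\ge2$ there are arbitrarily large graphs on which all pairwise cuts, together with $x\in X$, give a bound of at least $\dfrac{n^{1-1/K}}{16(K+1)}\,z^*$.*

**Proof** Let $q\ge2K$ be a multiple of $K$. Take a clique $C$ on $q$ nodes and, for each $K$-subset $A\subseteq C$, a node $u_A$ adjacent exactly to $A$. With $m=\binom qK$, we have $n=q+m\le2m$. Also $n\ge(q/K)^K$, so $K/q\ge n^{-1/K}$.

After deleting $S\in\mathcal S$, a remaining node $u_A$ is attached to the remaining clique unless $A=S$. So at most $K+1$ nodes lie outside one component, and $z^*\le(K+1)n$.

Let $\bar x=\frac Kq\chi_C\in X$. For any $A$, partition $C$ into $q/K$ blocks of size $K$, one of which is $A$. Then $\bar x$ is the average of their incidence vectors, and the block $A$ separates $u_A$ from every other node. Thus $\ell_{ij}(\bar x)\ge K/q$ for the pairs containing some $u_A$, and $\ell_{ij}(\bar x)\ge0$ for all pairs. Every pairwise cut therefore has value at least $\frac Kq\binom m2\ge n^{2-1/K}/16$ at $\bar x$. □

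The argument also applies to any convex relaxation of the points $(\chi_S,d(S))$ in which the vectors $y$ feasible for a given $x$ have a componentwise largest element. That element dominates each of the averages used above. This is the property by which Naoum-Sawaya and Buchheim solve the subproblem independently of $\mathcal U$, so no relaxation that keeps it can improve the exponent in Theorem 2(b).

### 4.4 Results Summary

For fixed $K\ge2$, the worst case ratios of the root bound to $z_{\rm conv}$ are as follows. Both kinds of cuts need $O(n^3)$ time and one oracle call.

| Graph class | Earlier cuts and path relaxation | Cuts (3) |
|---|---|---|
| Planar | $\Omega(n)$ | $O(1)$ |
| No subdivision of a fixed complete graph on $h\ge5$ nodes | $\Omega(n)$ | $O(\log n)$ |
| All graphs | $\Omega(n)$ | $\Theta(n^{1-1/K})$, optimal for pairwise cuts |

## 5 Conclusion

We have shown that the budget can be brought into the Benders subproblem of the RCNP while keeping the master problem, the single oracle call and, for fixed $K$, the cubic running time. Relative to the convex hull bound, the root gap becomes independent of the number of nodes on planar graphs. On general graphs it has the smallest order in $n$ that pairwise cuts allow.

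These are worst case guarantees. We have not tested the cuts computationally, and we make no comparison with lifted quadratic or semidefinite relaxations. The best dependence on $K$ remains open, as does the need for the logarithm in Theorem 2(c).

## References

S. Assadi, E. Emamjomeh-Zadeh, A. Norouzi-Fard, S. Yazdanbod, and H. Zarrabi-Zadeh. The minimum vulnerability problem. *Algorithmica*, 70(4), 2014.

V. Bouchitté, F. Mazoit, and I. Todinca. Chordal embeddings of planar graphs. *Discrete Mathematics*, 273, 2003.

J. Chuzhoy and S. Khanna. An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design. *Theory of Computing*, 8, 2012.

M. Di Summa, A. Grosso, and M. Locatelli. Branch and cut algorithms for detecting critical nodes in undirected graphs. *Computational Optimization and Applications*, 53(3), 2012.

R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9(4), 1961.

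J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics*, 66, 2017.

D. Knop, N. Melissinos, and M. Vasilakis. Parameterized critical node cut revisited. In *SWAT 2026*, LIPIcs 370, 2026. arXiv:2506.23363.

W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174, 1967.

H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

J. Naoum-Sawaya and C. Buchheim. Robust critical node selection by Benders decomposition. *INFORMS Journal on Computing*, 28(1), 2016. Theorem numbers and test sets refer to the preprint version.

M. T. Omran, J.-R. Sack, and H. Zarrabi-Zadeh. Finding paths with minimum shared edges. *Journal of Combinatorial Optimization*, 26(4), 2013.

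M. Pilipczuk and S. Siebertz. Polynomial bounds for centered colorings on proper minor-closed graph classes. *Journal of Combinatorial Theory, Series B*, 151, 2021. arXiv:1807.03683.

H. Salemi and A. Buchanan. Solving the distance-based critical node problem. *INFORMS Journal on Computing*, 34(3), 2022.

A. Veremyev, V. Boginski, and E. L. Pasiliao. Exact identification of critical nodes in sparse networks via new compact formulations. *Optimization Letters*, 8(4), 2014.
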